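# Replacing Names by Descriptions in Epistemic and Temporal Free Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A name and a definite description that denote the same object need not be interchangeable under modal operators. Call the description a *synonym* of the name if a knowledge base makes them interchangeable in every context. We ask whether the existence of a synonym in a given vocabulary is decidable, and how the answer depends on the way the description uses modalities. For the single-agent, constant-domain epistemic logic $\mathbf{S5}_{\mathcal{ALCO}^\iota_u}$, where satisfiability is NExpTime-complete, we show that the problem is undecidable, already with one rigid name and one role. It is 2ExpTime-complete if the description must be *de dicto*. It remains decidable if *de re* operators are allowed but have no role name in their scope. The same holds for descriptions that only fix the reference of the name at the current world. It follows that adding nominals makes interpolant existence for $\mathbf{S5}_{\mathcal{ALC}_u}$ undecidable. The reference-fixing problem is also undecidable over the frames for $\mathbf K$, $\mathbf{S4}$ and $\mathbf{KD45}$, among others, and over infinite temporal traces with rigid names.

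## 1 Introduction

The name 'Neptune' can be introduced by the description 'the planet that perturbs Uranus'. As Kripke [13] stressed, such a description may merely *fix the reference* of the name, or it may *give its meaning*. Only in the second case can one expression be substituted for the other inside 'it is known that'. For a knowledge base, this is the difference between explaining an identifier to a user and being able to remove it from every query.

Artale and Mazzullo [1] introduced epistemic and temporal free description logics (DLs) in which this distinction can be expressed: their names and descriptions may fail to denote, and may denote different objects at different worlds. Satisfiability in these logics has since been studied extensively [2, 3]. At the end of [1], the existence of referring expressions in modal settings is proposed for future study. Modalities raise two questions here that, to our knowledge, have not been considered. Can one decide whether a name has a *synonym*, that is, a description that can replace it in all contexts? And does it matter whether the description says what is known *of* an object (*de re*), or only *that* something is known (*de dicto*)?

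The closest results are positive. Without modalities, referring expression existence for $\mathcal{ALCO}^\iota_u$ is 2ExpTime-complete [4], as are definition and interpolant existence for $\mathcal{ALCO}$ under ontologies [5]. With modalities, Beth definability and Craig interpolation fail [10]. Nevertheless, Kurucz, Wolter and Zakharyaschev [15] decide definition and interpolant existence in coN2ExpTime for $\mathbf{S5}_{\mathcal{ALC}_u}$, which has no nominals. Undecidability is known for interpolants in two-variable logic with two equivalence relations [17], for counting-free separators of formulas with counting [14], and for *uniform* interpolants in $\mathbf{S5}_{\mathcal{ALC}_u}$ [15] and in hybrid logics [12].

In this paper, we show that the decidable cases of [4] and [15] cannot be combined, and we locate the interaction responsible.

1. Synonym existence and referring expression existence for $\mathbf{S5}_{\mathcal{ALCO}^\iota_u}$ are $\Sigma^0_1$-complete, with or without rigid names (Theorem 1).
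2. For de dicto descriptions, both problems are 2ExpTime-complete, as in the non-modal case (Theorem 3). The knowledge base may still use de re operators freely.
3. Both problems are decidable if no role name occurs under a de re operator in the description (Theorem 4). In particular, they are decidable for vocabularies without role names.
4. Referring expression existence is undecidable over every frame class containing the countably infinite universal frame (Theorem 2), and over infinite traces with rigid names (Theorem 5).

Section 2 defines the problems and Section 3 illustrates them. Sections 4 and 5 contain the negative and positive epistemic results, Section 6 treats time, and Section 7 lists open problems.

## 2 Modal Free Description Logics and Description Problems

### 2.1 Epistemic and temporal languages

We use the languages of [1]. *Terms* and *concepts* are given by
$$\tau ::= a\mid \iota C,\qquad C::=\top\mid A\mid\{\tau\}\mid\neg C\mid C\sqcap C\mid\exists r.C\mid\exists u.C\mid\Diamond C,$$
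where $a$, $A$ and $r$ range over individual, concept and role names. The universal role $u$ is a logical symbol, not a role name. *Formulas* are built from inclusions $C\sqsubseteq D$ with $\neg$, $\wedge$ and $\Diamond$. The other connectives are the usual abbreviations.

A *model* consists of a frame $(W,\lhd)$, a non-empty domain $\Delta$, and a partial interpretation over $\Delta$ for each world. *Partial* means that individual names may be undefined. We write $C^w$ for the extension of $C$ at $w$. The clauses for the non-classical constructors are:

- $\{a\}^w$ contains just the value of $a$ at $w$, and is empty if there is none;
- $\{\iota C\}^w=C^w$ if $C^w$ is a singleton, and $\{\iota C\}^w=\emptyset$ otherwise;
- $(\Diamond C)^w=\bigcup_{w\lhd w'}C^{w'}$.

A *point* is a pair $(w,d)\in W\times\Delta$. A model is *standard* if each name denotes one fixed object at all worlds; in the terminology of [1], it is total and satisfies the rigid designator assumption. We write $\varphi\models\chi$ if $\chi$ holds at every world where $\varphi$ does. Replacing each $C\sqsubseteq D$ by $\forall u.(\neg C\sqcup D)$ turns a formula $\varphi$ into a concept $C_\varphi$, whose extension is $\Delta$ where $\varphi$ holds and $\emptyset$ elsewhere.

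Unless stated otherwise, we work in the epistemic logic $\mathbf{S5}_{\mathcal{ALCO}^\iota_u}$, where we may take $\lhd=W\times W$. Its satisfiability problem is NExpTime-complete [1, 2]. Models can be viewed as two-sorted first-order structures, and concepts as first-order formulas about points. Hence compactness applies, and every model has an $\omega$-saturated elementary extension [8].

The temporal language has the strict operator $\mathcal U$ on concepts and formulas, and is interpreted over $(\mathbb N,<)$. Thus $d\in(C\,\mathcal U\,D)^t$ iff $d\in D^{t'}$ for some $t'>t$, and $d\in C^{t''}$ whenever $t<t''<t'$. Here $\Diamond$ abbreviates $\top\,\mathcal U$, and consequence is evaluated at instant $0$.

### 2.2 Description problems and reductions

A *signature* $\Sigma$ is a finite set of individual, concept and role names. A *$\Sigma$-concept* uses only names from $\Sigma$.

**Definition 1.** A $\Sigma$-concept $C$ is a *referring expression* for $a$ under $\varphi$ if $\varphi\models\{a\}\equiv C$. It is a *synonym* of $a$ under $\varphi$ if $\varphi\models\Box(\{a\}\equiv C)$. The corresponding *existence problems* take $\varphi$, $a$ and $\Sigma$ as input.

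If $C$ is a synonym, then in every model of $\varphi$ the terms $a$ and $\iota C$ have the same value, or both have none, at every world. They can therefore be exchanged in any formula. Conversely, if $a$ and $\iota C$ can be so exchanged, then substituting in $\Box(\{a\}\equiv\{a\})$ shows that $\{\iota C\}$ is a synonym.

**Definition 2.** An occurrence of $\Diamond D$ is *de dicto* if $D$ is a Boolean combination of concepts $\exists u.E$, and *de re* otherwise. A concept is *de dicto* if all its modal operators are. It is *role-safe* if no role name occurs in the scope of a de re operator, and *role-free* if it contains no role name.

These restrictions will apply only to the description, never to $\varphi$.

**Lemma 1.** *Both existence problems, over all models or over standard ones, reduce in polynomial time to referring expression existence over all models for $\iota$-free $\varphi$. The reductions preserve the set of solutions $C$.*

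*Proof.* The synonyms under $\varphi$ are the referring expressions under $\Diamond\varphi$. To pass from standard models to all models, add the conjunct $\neg(\Box\{c\}\sqsubseteq\bot)$ for $c=a$ and for each individual name $c$ in $\varphi$ or $\Sigma$.

Finally, remove descriptions from the inside out, much as in [2]. Replace $\{\iota B\}$ by a fresh concept name $E$ and, with $c$ fresh, add
$$\Box\big(\exists u.B\sqsubseteq\exists u.(B\sqcap\{c\})\big)\ \wedge\ \Box\big(E\equiv B\sqcap\forall u.(\neg B\sqcup\{c\})\big).$$
These conjuncts force $E\equiv\{\iota B\}$ at all worlds, and every model can be expanded to satisfy them. ∎

## 3 Motivations and Examples

**Epistemic scenario.** Let $\varphi$ be $\{\mathsf{neptune}\}\equiv\{\iota\exists\mathsf{perturbs}.\{\mathsf{uranus}\}\}$, and let $\Sigma=\{\mathsf{perturbs},\mathsf{uranus}\}$. The right-hand side is a referring expression. There is no synonym, because we can change the value of $\mathsf{neptune}$ at a second world without affecting $\varphi$ or any $\Sigma$-concept. Under $\Box\varphi$, the same concept is a de dicto synonym.

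Some names can be described only de re. Suppose that the suspect is the one person known to have been present:
$$\Box(\{\mathsf{suspect}\}\equiv\Box\mathsf{Present}).$$
Then $\Box\mathsf{Present}$ is a role-safe synonym over $\Sigma=\{\mathsf{Present}\}$. Now take two worlds, with $\mathsf{Present}$ equal to $\{1,2\}$ in the first and to $\{1,3\}$ in the second. The suspect is $1$, but no de dicto $\Sigma$-concept distinguishes $1$ from $2$ at the first world.

Role-safety is a matter of scope. The concept $\exists\mathsf{met}.\Box\mathsf{Witness}$ ('met a known witness') is role-safe, whereas $\Box\exists\mathsf{met}.\mathsf{Witness}$ ('is known to have met a witness') is not.

**Temporal scenario.** An identifier may be explained by what will happen to its bearer. For instance, a parcel can be the only instance of $\mathsf{InTransit}\,\mathcal U\,\exists\mathsf{heldBy}.\mathsf{Customs}$. This description is de re and again places a role under a modal operator.

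## 4 Undecidability in Epistemic Free Description Logics

A nominal can close one cell of a grid at each world. We use different worlds to close different cells, and make these worlds indistinguishable in $\Sigma$. The ingredients have precedents. Naming a corner is familiar from hybrid logics with binders [7], and detecting an unclosed cell by a concept on which its corners disagree is used for conservative extensions [16]. Models with isomorphic worlds go back to Fine [10].

A *tiling system* is a triple $\mathfrak T=(K,H,V)$ with $K$ finite and $H,V\subseteq K^2$. A *tiling* is a map $\mathbb N^2\to K$ under which horizontal neighbours lie in $H$ and vertical neighbours in $V$. The set of systems with no tiling is $\Sigma^0_1$-complete [6].

Let $\Sigma_0=\{r,X\}\cup\{A_k\mid k\in K\}$. An $r$-edge is an *$h$-edge* if its ends disagree on $X$, and a *$v$-edge* otherwise. We abbreviate
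$$\begin{aligned}
\exists h.C&=(X\sqcap\exists r.(\neg X\sqcap C))\sqcup(\neg X\sqcap\exists r.(X\sqcap C)),\\
\exists v.C&=(X\sqcap\exists r.(X\sqcap C))\sqcup(\neg X\sqcap\exists r.(\neg X\sqcap C)),
\end{aligned}$$
and define $\forall h$ and $\forall v$ dually. For a concept name $G$, let $\mathsf{grid}(G)$ be the conjunction of
$$\neg(G\sqsubseteq\bot),\qquad G\sqsubseteq\exists h.\top\sqcap\exists v.\top\sqcap\forall r.G,$$
$$G\sqsubseteq\bigsqcup_{k\in K}\Big(A_k\sqcap\neg\bigsqcup_{l\ne k}A_l\ \sqcap\ \forall h.\!\!\bigsqcup_{(k,l)\in H}\!\!A_l\ \sqcap\ \forall v.\!\!\bigsqcup_{(k,l)\in V}\!\!A_l\Big).$$
The *corners* of an object are its $hv$-successors and its $vh$-successors. The formula $\mathsf{grid}(G)$ does not require them to coincide. For that we use
$$\mathsf{Cell}=\forall h.\forall v.\{a\}\sqcap\forall v.\forall h.\{a\}.$$

**Lemma 2.** *If $\mathfrak T$ has no tiling, there is an $\mathcal{ALC}$ concept $\mathsf{Defect}$ over $\Sigma_0$ such that, in every partial interpretation:*

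*(i) $\mathsf{Cell}\sqcap\mathsf{Defect}$ is empty;*

*(ii) if $\mathsf{grid}(G)$ holds, then $G\sqcap\mathsf{Defect}$ is non-empty.*

*Proof.* For each $\mathcal{ALC}$ concept $C$ over $\Sigma_0$, put
$$N_C=(\exists h.\exists v.C\sqcup\exists v.\exists h.C)\sqcap(\exists h.\exists v.\neg C\sqcup\exists v.\exists h.\neg C).$$
An instance of $\mathsf{Cell}$ has at most one corner, so every finite disjunction of concepts $N_C$ satisfies (i). Suppose that none satisfies (ii). By compactness, $\mathsf{grid}(G)$ then has a model in which $G$ is disjoint from every $N_C$.

Write $d\approx e$ if $d$ and $e$ satisfy the same $\mathcal{ALC}$ concepts over $\Sigma_0$ in this model. All corners of an element of $G$ are $\approx$-equivalent. Choose maps $f_h,f_v\colon G\to G$ selecting an $h$-successor and a $v$-successor. For $d,e\in G$ we have
$$f_hf_vd\approx f_vf_hd,\qquad\text{and}\qquad e\approx f_hd\ \text{ implies }\ f_ve\approx f_vf_hd.\tag{1}$$
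For the implication, suppose $f_ve$ is in $C$. Then $e$ is in $\exists v.C$, and hence so is $f_hd$. Thus some corner of $d$ is in $C$, and therefore all of them are.

Fix $d\in G$ and let $d_{i,j}=f_v^jf_h^id$. We show $f_hd_{i,j}\approx d_{i+1,j}$ by induction on $j$. For $j=0$ the two sides are equal. For the step, (1) gives
$$f_hd_{i,j+1}=f_hf_vd_{i,j}\approx f_vf_hd_{i,j}\approx f_vd_{i+1,j}=d_{i+1,j+1}.$$
Assigning to $(i,j)$ the unique $k$ with $d_{i,j}\in A_k$ now yields a tiling, a contradiction. ∎

**Theorem 1.** *Synonym existence and referring expression existence for $\mathbf{S5}_{\mathcal{ALCO}^\iota_u}$ are $\Sigma^0_1$-complete, over all models and over standard models. Hardness holds for $\iota$-free formulas with one individual name and one role name.*

*Proof.* For membership, enumerate the $\Sigma$-concepts and test each one. For hardness, let $\Sigma=\Sigma_0\cup\{Q,R\}$ and let $\varphi_{\mathfrak T}$ be the conjunction of:

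- **(E1)** $\Diamond\,\mathsf{grid}(G_1)\wedge\Diamond\,\mathsf{grid}(G_2)$;
- **(E2)** $\Box\big((R\sqsubseteq\{a\})\vee((\Diamond G_1)\sqsubseteq Q)\vee((\Diamond G_2)\sqsubseteq Q)\big)$;
- **(E3)** $\Diamond\big((\{a\}\sqsubseteq R)\wedge(Q\sqsubseteq\Box\mathsf{Cell})\big)$;
- **(E4)** $(\Diamond\{a\})\sqsubseteq\Box\{a\}$.

Each conjunct holds either at all worlds of a model or at none. Since every synonym is a referring expression, the following two claims prove the theorem.

**Claim 1.** *If $\mathfrak T$ has no tiling, then $D=\Diamond\big(R\sqcap\neg\exists u.(Q\sqcap\Diamond\mathsf{Defect})\big)$ is a synonym of $a$ over all models.*

*Proof of Claim 1.* In a model of $\varphi_{\mathfrak T}$, the extension of $\{a\}$ does not depend on the world, by (E4). At a world witnessing (E3), the concept $Q\sqcap\Diamond\mathsf{Defect}$ is empty by Lemma 2(i), and $\{a\}\sqsubseteq R$ holds. Hence $\{a\}\sqsubseteq D$ holds everywhere.

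Conversely, suppose that at some world $w$ the object $d$ is in $R$ and $Q\sqcap\Diamond\mathsf{Defect}$ is empty. By (E1) and Lemma 2(ii), each $\Diamond G_i$ meets $\Diamond\mathsf{Defect}$. So neither is included in $Q$ at $w$, and (E2) gives $d\in\{a\}^w$. ∎

**Claim 2.** *If $\mathfrak T$ has a tiling, then $a$ has no referring expression, even over standard models.*

*Proof of Claim 2.* Let $\Delta$ be the disjoint union of countably infinite sets $S$, $O_1$ and $O_2$. Let $a$ denote a fixed $o\in O_1$ everywhere. There are two kinds of worlds.

The *grid worlds* are the following injections $g\colon\mathbb N^2\to\Delta$.

- For $i=1,2$, we take one injection $g_i$ with range $O_i$.
- For each $d\notin S$ and $p\in\mathbb N^2$, we take one with $g(p)=d$ and range disjoint from $S$.
- For each $d\in S$ and $p\in\mathbb N^2$, we take one with $g(p)=d$, $g(p+(1,1))=o$, and all other values in $O_2$.

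At $g$, the role $r$ links $g(p)$ to $g(p+(1,0))$ and $g(p+(0,1))$. The concept $X$ marks the even columns, and the $A_k$ follow the tiling. Objects outside the range of $g$ are isolated and unlabelled, and $Q=R=\emptyset$.

The *selection worlds* are the pair $(S,o)$ and all pairs $(O_i,y)$ with $y\notin O_i$. At $(Y,y)$ we put $Q=Y$ and $R=\{y\}$, and leave the symbols of $\Sigma_0$ empty. Finally, $G_i$ is $O_i$ at $g_i$ and is empty at every other world.

Conditions (E1) and (E4) are immediate. Condition (E2) holds because $\Diamond G_i$ has extension $O_i$. At every world, an element of $S$ has either no corner or the single corner $o$. So $(S,o)$ witnesses (E3).

The $\Sigma$-reducts of the grid worlds are all isomorphic, and so are those of the selection worlds. The isomorphism type of a $\Sigma$-reduct with a distinguished object is determined by the *place* of that object. In a grid world, this is a position $p$ or 'outside the grid'. In a selection world, it is '$Q$', '$R$' or 'neither'. By construction,

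> $(*)$ every object occupies every place at some world.

We show by induction on $\Sigma$-concepts $C$ that every isomorphism between the $\Sigma$-reducts of worlds $w$ and $w'$ maps $C^w$ onto $C^{w'}$. The non-modal constructors, including $\iota$, respect isomorphisms. For $\Diamond C$, the induction hypothesis says that membership in $C$ depends only on the place. By $(*)$, the extension of $\Diamond C$ is then either $\Delta$ everywhere or $\emptyset$ everywhere.

Take $y\in S$. The object $o$ at the world $(S,o)$ and the object $y$ at the world $(O_1,y)$ have the same place, so they satisfy the same $\Sigma$-concepts. Only the first is denoted by $a$. ∎

**Corollary 1.** *The following hold over all models and over standard models.*

1. *No computable function of the input bounds the size of a smallest synonym.*
2. *Both problems remain undecidable if a description may be any monodic first-order modal formula over $\Sigma$ with equality. (Monodic means that modal operators apply only to formulas with at most one free variable.)*
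3. *It is undecidable whether a valid inclusion $C_1\sqsubseteq C_2$ of $\mathbf{S5}_{\mathcal{ALCO}_u}$ has an interpolant, that is, a concept $C$ in the shared signature for which $C_1\sqsubseteq C$ and $C\sqsubseteq C_2$ are valid.*

*Proof.* (1) Such a bound would leave finitely many candidates to test.

(2) The induction in Claim 2 extends to monodic formulas. First-order connectives respect isomorphisms, and the modal step involves at most one object.

(3) Obtain $\varphi'$ and $a'$ from $\varphi=\varphi_{\mathfrak T}$ and $a$ by renaming the symbols outside $\Sigma$. The interpolants of $C_\varphi\sqcap\{a\}\sqsubseteq\neg C_{\varphi'}\sqcup\{a'\}$ are exactly the $\iota$-free referring expressions, and the concept in Claim 1 is $\iota$-free. Invalid inclusions have no interpolant and can be recognised effectively. ∎

For referring expressions, a single modal subconcept is enough, and the properties of $\mathbf{S5}$ are not needed.

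**Theorem 2.** *Let $\mathcal C$ be a class of frames containing the countably infinite universal frame. Referring expression existence over $\mathcal C$ is undecidable, for all models and for standard ones.*

*Proof.* Let $\Sigma=\Sigma_0\cup\{Q,R_1,R_2\}$ and $\varphi=\varphi_1\vee\varphi_2$, where
$$\begin{aligned}
\varphi_1&=(\{a\}\equiv R_1)\wedge\Diamond\,\mathsf{grid}(G_2)\wedge((\Diamond G_2)\sqsubseteq Q),\\
\varphi_2&=(\{a\}\equiv R_2)\wedge(Q\sqsubseteq\Box\mathsf{Cell}).
\end{aligned}$$
If there is no tiling, put $E=\exists u.(Q\sqcap\Diamond\mathsf{Defect})$. By Lemma 2, on any frame, $E$ is true where $\varphi_1$ holds and false where $\varphi_2$ holds. So $(E\sqcap R_1)\sqcup(\neg E\sqcap R_2)$ is a referring expression.

If there is a tiling, modify the model of Claim 2. Its selection worlds are now all triples $(Y,y_1,y_2)$ with $Y\in\{S,O_1,O_2\}$ and distinct $y_1,y_2\notin Y$, where $Q=Y$ and $R_i=\{y_i\}$. There are countably many worlds, and $(*)$ and the ensuing induction still hold. For $y\in S$ and $y'\in O_2$, the formula $\varphi_1$ holds at $(O_2,o,y)$ and $\varphi_2$ holds at $(S,y',o)$. The instances of $R_1$ at these two worlds satisfy the same $\Sigma$-concepts, and only the first is denoted by $a$. ∎

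## 5 Decidable Classes of Epistemic Descriptions

### 5.1 Types and indistinguishable models

Fix $\varphi$, $a$ and $\Sigma$. By Lemma 1, we consider referring expressions over all models and assume that $\varphi$ is $\iota$-free.

Let $\mathsf{con}$ be the closure under subconcepts and single negation of $C_\varphi$, $\{a\}$, and the concept names and nominals of $\Sigma$. A *type* is a set $t\subseteq\mathsf{con}$ such that:

- **(C1)** $\neg C\in t$ iff $C\notin t$, for $\neg C\in\mathsf{con}$;
- **(C2)** $C\sqcap D\in t$ iff $C,D\in t$, for $C\sqcap D\in\mathsf{con}$;
- **(C3)** $D\in t$ implies $\Diamond D\in t$, for $\Diamond D\in\mathsf{con}$.

The *sort* of $t$ is the set of concepts $\Diamond D$ in $t$. A *state* is a non-modal partial interpretation that treats each $\Diamond D\in\mathsf{con}$ as a concept name and satisfies $D\sqsubseteq\Diamond D$. Its *census* gives the number of elements of each sort. Every world of a model induces a state. An object has the same sort at all worlds, so these states have a common census.

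**Lemma 3.** *Let $(J_w)_{w\in W}$ be a non-empty family of states on a common domain, in which each object has the same sort throughout. Suppose that, whenever $\Diamond D$ is in the sort of $d$, some $J_w$ has $d$ in $D$. Then the underlying interpretations form a model in which each $w$ induces $J_w$.*

*Proof.* By induction, each concept in $\mathsf{con}$ has the same extension at $w$ as in $J_w$. For $\Diamond D$, one inclusion is the hypothesis. The other follows from $D\sqsubseteq\Diamond D$ and the constancy of sorts. ∎

The next lemma is a version of the invariance of de dicto formulas studied by Fine [9]. Call two models *locally alike* over $\Sigma$ if every world of either has a counterpart in the other at which the same non-modal $\Sigma$-concepts are non-empty.

**Lemma 4.** *In locally alike models, points that agree on the non-modal $\Sigma$-concepts agree on the de dicto $\Sigma$-concepts.*

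*Proof.* An innermost subconcept $\Diamond F$ of a de dicto concept is either true at all points of both models or false at all of them. Replace it by $\top$ or $\bot$, and repeat. ∎

Let $L$ be the set of de dicto, of role-safe, or of role-free $\Sigma$-concepts. Points are *$L$-equivalent* if they agree on $L$. Worlds are *$L$-matched* if the same concepts of $L$ are non-empty at them. The worlds of $L$-equivalent points are $L$-matched.

**Lemma 5.** *If $a$ has no referring expression in $L$, there are $\omega$-saturated models $\mathfrak M_1,\mathfrak M_2$ with $L$-equivalent points $(w_1,d_1)$ and $(w_2,d_2)$ such that $\varphi$ holds at both worlds, $d_1\in\{a\}^{w_1}$ and $d_2\notin\{a\}^{w_2}$.*

*Moreover, any two $\omega$-saturated models containing such an $L$-equivalent pair have the following properties, where worlds and points may come from either model.*

- **(S1)** *$L$-matched worlds meet the same $L$-equivalence classes. A class has exactly one point at one of these worlds iff it has exactly one at the other.*
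- **(S2)** *Suppose $L$ is the de dicto or the role-safe set, and $r\in\Sigma$. If two points are $L$-equivalent, each $r$-successor of one is $L$-equivalent to an $r$-successor of the other.*
- **(S3)** *Every world of one model is $L$-matched with a world of the other.*

*Proof.* Let $\Gamma=\{C\in L\mid\varphi\models\{a\}\sqsubseteq C\}$. Some point satisfies $\Gamma\cup\{C_\varphi,\neg\{a\}\}$, since otherwise a finite conjunction from $\Gamma$ would be a referring expression. Let $\Theta$ be the $L$-theory of this point. Then $\Theta\cup\{C_\varphi,\{a\}\}$ is satisfiable, since otherwise $\neg C\in\Gamma$ for some $C\in\Theta$. Now pass to $\omega$-saturated elementary extensions.

For (S1), let $w$ and $w'$ be matched, and let $\Theta$ be the $L$-theory of a point at $w$. Each $C\in\Theta$ is non-empty at $w'$, so saturation realises $\Theta$ there. Suppose $\Theta$ has two realisations at $w$. Then, for each $C\in\Theta$, the concept $C\sqcap\neg\{\iota C\}$ is non-empty at $w$, hence at $w'$. So each $C\in\Theta$ has two instances at $w'$, and saturation gives two distinct realisations of $\Theta$.

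Property (S2) follows from saturation and the closure of $L$ under $\exists r$. For (S3), take a world $w$ of one model and any finite conjunction $F$ of concepts $\exists u.C$ and $\neg\exists u.C$, with $C\in L$, that are true at $w$. The concept $\Diamond F$ is in $L$ and holds throughout that model, hence also in the other. Saturation gives a matching world. ∎

### 5.2 De dicto descriptions

We describe pairs of matched worlds by mosaics, as in [4, 5]. The additional difficulty is that all worlds of a model must have the same census, while $\iota$ prevents us from duplicating objects freely. Our mosaics therefore carry multiplicities.

Put $n=2^{|\mathsf{con}|}$, $b=n^2+n$ and $q=n^2+2(nb+n)$. Let $B=\{0,\dots,b,\infty\}$, where $\infty=\aleph_0$. A *bounded census* is a map from sorts to $B$.

A *block* is a pair $m=(m_1,m_2)$ of non-empty multisets of types, with multiplicities in $B$, such that:

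- **(B1)** all types in $m$ agree on the concept names and nominals of $\Sigma$;
- **(B2)** $|m_1|=1$ iff $|m_2|=1$.

A block is a *singleton* if $|m_1|=1$, and *generic* if all its multiplicities are $0$ or $\infty$.

Write $t\to_rt'$ if $D\in t'$ implies $\exists r.D\in t$, for all $\exists r.D\in\mathsf{con}$. For $r\in\Sigma$, write $m\to_rm'$ if, for $i=1,2$, each $t$ in $m_i$ has some $t'$ in $m'_i$ with $t\to_rt'$. For $r\notin\Sigma$, let $m\to_rm'$ always hold.

A *pattern* for bounded censuses $(\kappa_1,\kappa_2)$ is a non-empty set $P$ of blocks satisfying the following for $i=1,2$, where $P_i$ is the multiset sum of the $m_i$ with $m\in P$.

- **(P1)** In $P_i$, the types of sort $s$ have total multiplicity $\kappa_i(s)$, and the types containing a given nominal have total multiplicity at most $1$.
- **(P2)** For $t$ in $P_i$ and $\exists u.D\in\mathsf{con}$, we have $\exists u.D\in t$ iff some type in $P_i$ contains $D$.
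- **(P3)** For $m\in P$, $t$ in $m_i$ and $\exists r.D\in t$, there are $m'\in P$ and $t'$ in $m'_i$ with $D\in t'$, $t\to_rt'$ and $m\to_rm'$.
- **(P4)** At most $q$ blocks of $P$ are not generic.

A type is *free on side $i$* if it contains no nominal and its sort $s$ has $\kappa_i(s)=\infty$.

**Lemma 6.** *For each pattern $P$ there are states $J_1^P,J_2^P$, with censuses $\kappa_1,\kappa_2$, such that:*

*(i) the elements of $J_i^P$ are the triples $(m,t,j)$ with $m\in P$ and $j<m_i(t)$, and $(m,t,j)$ has type $t$;*

*(ii) elements with the same block, in either state, agree on the non-modal $\Sigma$-concepts.*

*Proof.* Interpret the concept names, the concepts $\Diamond D$ and the individual names as the types prescribe. This is possible by (P1). Put an $r$-edge from $(m,t,j)$ to $(m',t',j')$ iff $t\to_rt'$ and $m\to_rm'$. Then (i) follows by induction on concepts, using (P2) and (P3) for the existential restrictions. By (C3), we obtain states.

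For (ii), we show by induction that the extension of a non-modal $\Sigma$-concept is a union of blocks, the same blocks in both states. Atomic concepts are covered by (B1), and the Boolean cases are clear. For $\exists r$, an element of $m$ has an $r$-successor in $m'$ iff $m\to_rm'$. For $\exists u$, every block is inhabited in both states. For $\iota$, (B2) shows that a union of blocks has exactly one element in one state iff it does in the other. ∎

**Lemma 7.** *Let $\mathfrak M_1,\mathfrak M_2$ be as in Lemma 5, for $L$ the de dicto set. Let $\kappa_i$ be the census of $\mathfrak M_i$, with all values above $b$ replaced by $\infty$. For any matched worlds $w'_1$ of $\mathfrak M_1$ and $w'_2$ of $\mathfrak M_2$, there is a pattern $P$ for $(\kappa_1,\kappa_2)$ such that:*

*(i) the types in $P_i$ are those realised at $w'_i$;*

*(ii) the types of any two equivalent points at $w'_1$ and $w'_2$ occur on the respective sides of one block.*

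*Proof.* The *mosaic* of an equivalence class meeting these worlds is the pair $(T_1,T_2)$, where $T_i$ is the set of types of its points at $w'_i$. Both sets are non-empty by (S1). For each mosaic that occurs, form a pair $m$ by letting $m_i(t)$ count the points of type $t$ at $w'_i$ whose class has this mosaic.

Condition (B1) is clear. We have $|m_i|=1$ iff just one class has this mosaic and that class has one point at $w'_i$. So (B2) follows from (S1). The mosaic of a singleton $m$ is given by a pair of types, so there are at most $n^2$ singletons.

In each $m$ that is not a singleton, replace every non-zero multiplicity of a type free on its side by $\infty$. All multiplicities now lie in $B$, and (B2) is preserved.

For (P1), consider a sort with more than $b$ objects in $\mathfrak M_i$. At $w'_i$, at most $n$ of them satisfy a nominal of $\mathsf{con}$, and at most $n^2$ lie in singletons. Some object of this sort does neither, so the total multiplicity of the sort is now $\infty$. The totals for the other sorts and for nominals are unchanged.

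For (P4), a non-generic block is a singleton or contains a type that is not free on its side. On each side, such types have total multiplicity at most $nb+n$.

Condition (P2) and statements (i) and (ii) are immediate. For (P3), choose a point of type $t$ at $w'_i$ whose class $Z$ has the mosaic of $m$. Choose an $r$-successor of it in $D$, with type $t'$, class $Z'$ and block $m'$. Then $t\to_rt'$. Every type on either side of $m$ is realised on that side by a point of $Z$ itself. If $r\in\Sigma$, that point has an $r$-successor in $Z'$ by (S2). Hence $m\to_rm'$. ∎

**Proposition 1.** *The name $a$ has no de dicto referring expression iff there are bounded censuses $\kappa_1,\kappa_2$ such that:*

- **(W1)** *some pattern for $(\kappa_1,\kappa_2)$ has a block $m$ with types $t_i$ in $m_i$ such that $C_\varphi\in t_1\cap t_2$ and $\{a\}\in t_1\setminus t_2$;*
- **(W2)** *whenever $\kappa_i(s)>0$ and $\Diamond D\in s$, some pattern $P$ for $(\kappa_1,\kappa_2)$ has in $P_i$ a type of sort $s$ containing $D$.*

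*Proof.* $(\Rightarrow)$ Take the models of Lemma 5. Lemma 7, applied to $w_1$ and $w_2$, gives (W1). For (W2), take an object of sort $s$ in $\mathfrak M_i$ and a world where it is in $D$. Match this world by (S3) and apply Lemma 7.

$(\Leftarrow)$ Fix a domain $\Delta_i$ with $\kappa_i(s)$ objects of each sort $s$. Consider the images of the states $J_i^P$, for all patterns $P$ for $(\kappa_1,\kappa_2)$, under all sort-preserving bijections onto $\Delta_i$. By (W2), this family satisfies the hypothesis of Lemma 3, and so forms a model $\mathfrak M_i$.

By Lemma 6(ii), the two models are locally alike, and the two points supplied by (W1) agree on the non-modal $\Sigma$-concepts. By Lemma 4, they agree on the de dicto ones. Both satisfy $C_\varphi$, and only the first satisfies $\{a\}$. ∎

**Theorem 3.** *The existence of a de dicto synonym, and of a de dicto referring expression, is 2ExpTime-complete for $\mathbf{S5}_{\mathcal{ALCO}^\iota_u}$. The upper bound also holds over standard models.*

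*Proof.* Enumerate all choices of bounded censuses $\kappa_1,\kappa_2$, a set $F$ of at most $q$ non-generic blocks, and sets of types $U_1,U_2$. Since there are at most $(b+2)^{2n}$ blocks, the number of choices is $2^{n^{O(1)}}$.

For each choice, start with $F$ together with all generic blocks whose types on side $i$ are free on that side and belong to $U_i$, for $i=1,2$. Repeatedly delete generic blocks that violate (P3) in the current set. Keep the resulting set $P^*$ if it is a pattern.

Every pattern $P$ is contained in a kept pattern for the same censuses. To see this, let $F$ be the non-generic part of $P$, and let $U_i$ be the set of types in $P_i$. By (P1), the generic blocks of $P$ are present initially. By (P3) for $P$, none is ever deleted. Hence $P\subseteq P^*$, and so the blocks of $F$ satisfy (P3) in $P^*$. The extra blocks are generic and contain only free types from $U_i$, so they preserve (P1), (P2) and (P4).

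Conditions (W1) and (W2) are preserved when patterns grow, so it suffices to test them on the kept patterns. The total time is $2^{n^{O(1)}}$, which is doubly exponential in the input.

For hardness, we use the following result of [4]. Given a non-modal $\mathcal{ALCO}^\iota_u$ ontology $\mathcal O$, a name $a$ and a signature $\Sigma$, it is 2ExpTime-hard to decide whether $\mathcal O\models\{a\}\equiv C$ for some non-modal $\Sigma$-concept $C$. Put $\varphi=\Box\bigwedge\mathcal O$. Any such $C$ is a de dicto synonym under $\varphi$. Conversely, deleting all modal operators from a referring expression under $\varphi$ gives such a $C$, as one sees on one-world models. ∎

### 5.3 Role-safe descriptions

We reduce the role-safe case to the de dicto case, by recording in finitely many fresh concept names what a role-free concept can observe.

**Theorem 4.** *The existence of a role-safe synonym, and of a role-safe referring expression, is decidable in elementary time for $\mathbf{S5}_{\mathcal{ALCO}^\iota_u}$, over all models and over standard models.*

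*Proof.* A *label* $\ell$ is a non-empty set of pairs $(i,t)$, where $i\in\{1,2\}$ and the types $t$ agree on the concept names and nominals of $\Sigma$. Its *colour* $c(\ell)$ is obtained by replacing each type by its sort. Let $\Sigma^+$ extend $\Sigma$ with a fresh concept name $A_\ell$ for each label.

A *profile* is a map $p$ from labels to $\{0,1,2\}$. Let $F_p$ say that each $A_\ell$ has $p(\ell)$ instances, where $2$ means 'at least two'. The three cases are expressed by $\neg\exists u.A_\ell$, $\exists u.\{\iota A_\ell\}$ and $\exists u.(A_\ell\sqcap\neg\{\iota A_\ell\})$. For a set $\Pi$ of profiles, let $\theta_\Pi$ state that the following hold at all worlds.

- **(L1)** The $A_\ell$ partition the domain, and instances of $A_\ell$ satisfy exactly those concept names and nominals of $\Sigma$ that the types in $\ell$ contain.
- **(L2)** $\top\sqsubseteq\bigsqcup_{p\in\Pi}F_p$.
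- **(L3)** $A_\ell\sqsubseteq\Box\neg A_{\ell'}$, whenever $c(\ell)\ne c(\ell')$.
- **(L4)** $A_\ell\sqsubseteq\Diamond(F_p\sqcap A_{\ell'})$, whenever $c(\ell)=c(\ell')$, $p\in\Pi$ and $p(\ell')>0$.

There are elementarily many formulas $\theta_\Pi$, each of elementary size. By Theorem 3, it suffices to prove the following.

**Claim 3.** *The name $a$ has a role-safe referring expression over $\Sigma$ under $\varphi$ iff, for every $\Pi$, it has a de dicto referring expression over $\Sigma^+$ under $\varphi\wedge\theta_\Pi$.*

$(\Rightarrow)$ Across all models of $\theta_\Pi$, the truth of a role-free $\Sigma$-concept at a point depends only on the label of the point and the profile of its world. This follows by induction. Atomic concepts are determined by (L1), and the cases $\exists u$ and $\iota$ by the profile. For $\Diamond$, conditions (L2)–(L4) show that an object labelled $\ell$ takes, across the worlds, exactly the pairs $(p,\ell')$ with $p\in\Pi$, $p(\ell')>0$ and $c(\ell')=c(\ell)$.

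So every role-free $\Sigma$-concept is equivalent under $\theta_\Pi$ to a disjunction of concepts $F_p\sqcap A_\ell$. The outermost de re subconcepts of a role-safe referring expression are role-free. Replacing them by these disjunctions gives a de dicto referring expression.

$(\Leftarrow)$ Suppose there is no role-safe referring expression. Take $\mathfrak M_1,\mathfrak M_2$ from Lemma 5, with $L$ the role-safe set. Write $\approx$ for agreement on role-free $\Sigma$-concepts, among the points of both models. Give each point $x$ the label
$$\{(i,t)\mid\text{some point }x'\approx x\text{ of }\mathfrak M_i\text{ has type }t\},$$
and interpret the $A_\ell$ accordingly. Let $\Pi$ be the set of profiles occurring in either model. By (S1) for the role-free set, $\approx$-equivalent points lie at worlds with the same profile.

The colour of $(w,d)$ depends only on $d$. Indeed, suppose $(w,d)\approx(w',d')$, and let $z$ be any world of the model of $d$. For each role-free $C$ true at $(z,d)$, the object $d'$ satisfies $\Diamond C$. Saturation gives a world $z'$ with $(z,d)\approx(z',d')$, and $d'$ has the same sort at $z'$ as at $w'$.

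Form $\mathfrak M_i^+$ by adding the images of all labelled worlds of $\mathfrak M_i$ under all permutations of its domain that preserve sorts and colours. By Lemma 3, the original points keep their types. Conditions (L1)–(L3) hold in $\mathfrak M_i^+$ by construction.

For (L4), let $d$ be an object of $\mathfrak M_i$ with sort $s$ and colour $c(\ell')$, so that $(i,s)\in c(\ell')$. Let $p\in\Pi$ with $p(\ell')>0$, and choose a point $x$ with label $\ell'$ at a world of profile $p$ in $\mathfrak M_1$ or $\mathfrak M_2$. By the definition of labels, $\mathfrak M_i$ has a point $(w,e)\approx x$ of sort $s$. This point has label $\ell'$, and $w$ has profile $p$. The objects $d$ and $e$ have the same sort and colour, so transposing them in $w$ gives the required world.

Thus $\varphi\wedge\theta_\Pi$ holds at $w_i$ in $\mathfrak M_i^+$. Points of the original models that are $L$-equivalent have the same label. By induction, using (S1) for $\exists u$ and $\iota$, and (S2) for $\exists r$, they agree on all non-modal $\Sigma^+$-concepts. Every added world is isomorphic to an original one, so by (S1) and (S3) the models $\mathfrak M_1^+$ and $\mathfrak M_2^+$ are locally alike over $\Sigma^+$. By Lemma 4, no de dicto $\Sigma^+$-concept distinguishes $(w_1,d_1)$ from $(w_2,d_2)$. ∎

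If $\Sigma$ has no role names, every $\Sigma$-concept is role-safe. Theorems 1 and 4 therefore give the following.

**Corollary 2.** *For $\mathbf{S5}_{\mathcal{ALCO}^\iota_u}$, unrestricted synonym existence is decidable for signatures without role names, and undecidable for signatures with one role name.*

## 6 Undecidability in Temporal Free Description Logics

With non-rigid names or definite descriptions, temporal satisfiability is already undecidable [1]. The case of interest is therefore that of $\iota$-free formulas over standard models, where satisfiability is decidable [11, Theorem 14.12].

The model of Claim 2 does not transfer, because $\mathcal U$ observes the order in which an object occupies its places. We instead make the future of each object in a grid depend only on its current position.

**Theorem 5.** *Referring expression existence over $(\mathbb N,<)$ is undecidable for $\iota$-free temporal formulas with one individual name and one role name. This holds over standard models and over all models, whether or not the referring expression may use $\iota$.*

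*Proof.* Let $\Sigma=\Sigma_0\cup\{Q,R_1,R_2\}$. Put $\mathsf{On}=\exists r.\top$ and $\mathsf{First}(C)=(\neg\mathsf{On})\,\mathcal U\,(\mathsf{On}\sqcap C)$. Let $\psi=\psi_1\vee\psi_2$, where
$$\begin{aligned}
\psi_1&=(\{a\}\equiv R_1)\wedge\Diamond\,\mathsf{grid}(G)\wedge((\Diamond G)\sqsubseteq Q)\wedge\Box(\mathsf{On}\sqsubseteq\Box\neg G),\\
\psi_2&=(\{a\}\equiv R_2)\wedge(Q\sqsubseteq\mathsf{First}(\mathsf{Cell})).
\end{aligned}$$

Suppose $\mathfrak T$ has no tiling, and put $E=\exists u.(Q\sqcap\mathsf{First}(\mathsf{Defect}))$. Under $\psi_1$, Lemma 2(ii) gives an object in $G\sqcap\mathsf{Defect}$ at some instant $t>0$. This object is in $Q$ at $0$ and in $\mathsf{On}$ at $t$, and it is not in $\mathsf{On}$ strictly between. So $E$ is true at $0$. Under $\psi_2$, Lemma 2(i) makes $E$ false at $0$. Hence $(E\sqcap R_1)\sqcup(\neg E\sqcap R_2)$ is a referring expression.

Now suppose $\mathfrak T$ has a tiling, and let $C$ be any temporal $\Sigma$-concept. Choose $N$ greater than its $\mathcal U$-depth. We construct two standard models showing that $C$ is not a referring expression.

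Enumerate $\mathbb N^2$ without repetition as $p_0,p_1,\dots$, and define $i^+$ by $p_{i^+}=p_i+(1,1)$. The domain is $\mathbb N^3$. The object $(i,e,j)$ is *idle* before instant $e$, and occupies position $p_{i+t-e}$ at each $t\ge e$. Its *status* at $t$ is $(i,e-t)$ if $t<e$, and $(i+t-e,0)$ otherwise. At every instant, every status in $\mathbb N^2$ belongs to infinitely many objects. The status of an object determines all its later statuses.

We single out the objects
$$x_i=(i,N,0),\qquad o_1=(0,N,1),\qquad o_2=(0,N,2),\qquad y_i=(i,N+i^+,3).$$
At each instant, partition the non-idle objects into copies of the tiled grid, each having one object at every position. Interpret $\Sigma_0$ on each copy as in Claim 2, and leave the idle objects isolated and unlabelled. We impose two requirements on these partitions:

- at instant $N$, the objects $x_i$ form one copy;
- at instant $N+i^+$, the objects $y_i$ and $o_2$, which occupy $p_i$ and $p_{i^+}$, lie in the same copy.

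They are compatible, since $i\mapsto i^+$ is injective and the two requirements concern different objects.

In both models, $R_1=\{o_1\}$ and $R_2=\{o_2\}$ at instant $0$, and $Q,R_1,R_2$ are empty afterwards. The models differ as follows.

- In $\mathfrak M_1$, the name $a$ denotes $o_1$, and $Q=\{x_i\mid i\in\mathbb N\}$ at $0$. The concept $G$ is this same set at $N$, and is empty at other instants.
- In $\mathfrak M_2$, the name $a$ denotes $o_2$, and $Q=\{y_i\mid i\in\mathbb N\}$ at $0$.

Then $\psi_1$ holds in $\mathfrak M_1$ and $\psi_2$ holds in $\mathfrak M_2$.

**Claim 4.** *For each $\Sigma$-concept $D$ there are truth values $D(i,k)$ such that, in either model and at any $t\ge1$, an object of status $(i,k)$ is in $D$ iff $D(i,k)$ is true. If $D$ has the form $D_1\,\mathcal U\,D_2$, this also holds at $t=0$. If $D$ has $\mathcal U$-depth at most $j$, then for each $i$ the value $D(i,k)$ is the same for all $k>j$.*

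*Proof of Claim 4.* The first statement follows by induction on $D$. At $t\ge1$, the status of an object determines its concept names, the statuses of its $r$-successors, and its later statuses. Every status occurs infinitely often at each instant, so $\exists u.D$ is constant and $\{\iota D\}$ is empty. The step for $\mathcal U$ uses only strictly later instants, so it applies at $0$ as well.

The last statement also follows by induction. On idle objects, concept names, $\exists r.D$ and $\{\iota D\}$ are false, and $\exists u.D$ is constant. The Boolean cases are clear. For $D=D_1\,\mathcal U\,D_2$, we have
$$D(i,k+1)=D_2(i,k)\vee\big(D_1(i,k)\wedge D(i,k)\big).$$
For $k\ge j$, the values $D_1(i,k)$ and $D_2(i,k)$ are constants $\delta_1$ and $\delta_2$. The map $z\mapsto\delta_2\vee(\delta_1\wedge z)$ is idempotent, so $D(i,k)$ is constant for $k>j$. ∎

Let $\pi$ exchange $x_i$ and $y_i$, for every $i$, and fix all other objects. It is an isomorphism between the $\Sigma$-reducts of the two models at instant $0$. The statuses of $x_i$ and $y_i$ at $0$ are $(i,N)$ and $(i,N+i^+)$. By Claim 4, $\pi$ therefore preserves the extension at $0$ of every subconcept $D_1\,\mathcal U\,D_2$ of $C$, and hence that of $C$ itself.

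So $o_1$ is in $C$ at $0$ in $\mathfrak M_1$ iff it is in $C$ at $0$ in $\mathfrak M_2$. As $a$ denotes $o_1$ only in $\mathfrak M_1$, the concept $C$ is not a referring expression. ∎

## 7 Discussion and Future Work

In the epistemic logic, undecidability comes from one feature of descriptions: a de re operator with a role name in its scope. Such an operator lets a description examine the neighbourhood of each object at other worlds, where the name being described can close a different grid cell each time. Without this feature the problems are decidable, and de dicto descriptions cost no more than in the non-modal case.

Decidability is not monotone in the strength of the description language. Suppose descriptions may be arbitrary two-sorted first-order formulas, with explicit quantification over worlds. By Craig's theorem, a referring expression then exists iff the inclusion in the proof of Corollary 1(3), formed for the given $\varphi$, is valid. This is decidable, as in the non-modal setting of [4]. We do not know what happens for full first-order $\mathbf{S5}$, which lies between this language and the monodic one.

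The exact complexity of the role-safe problems is also open. They are 2ExpTime-hard by the argument of Theorem 3, and Theorem 4 gives only an elementary upper bound. On the temporal side, Theorem 5 concerns reference at the initial instant of an infinite trace. It does not settle, for rigid names, either the case of finite traces or the existence of descriptions that are correct at every instant.
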